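**LAGRANGE MULTIPLIERS AND UNIVERSAL POLICIES FOR A STATIONARY MODEL IN STOCHASTIC CONVEX PROGRAMMING**

Claude

*Autonomous unpublished manuscript*

A reservoir, an inventory or a regulator is usually operated with no last stage in view. Observations and decisions alternate indefinitely, certain constraints must hold whatever is observed, and what counts is the cost per stage. We study the following model.

At each integer time $t$, an observation $\xi_t$ in a compact set $A\subset R^\nu$ is followed by a decision in a nonempty compact convex set $X\subset R^n$ of diameter $d$. The possible observation sequences form a nonempty closed set $\Xi\subset A^{\mathbb Z}$ which the shift maps onto itself. The *histories* $\xi^t=(\ldots,\xi_{t-1},\xi_t)$ are regarded as points of one compact metrizable space $H$. The map $T:H\to H$ deletes the last entry, and $ha$ denotes the history $h$ followed by the observation $a$.

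The observation process is stationary. Thus all the $\xi^t$ have the same distribution $\sigma$, which may be any $T$-invariant Borel probability measure on $H$. It need not have full support.

The decisions made so far, latest first, form a *record* $z=(z_0,z_1,\ldots)$ in the compact product space $Z=X^\infty$. At each stage a cost $f_0(h,z)$ is incurred, and the constraints $f_i(h,z)\le0$, $i=1,\ldots,m$, are imposed. We assume that $f_0,\ldots,f_m$ are continuous on $H\times Z$ and convex in $z$, and that for some $M,\ell>0$ and $\rho\in(0,1)$

$$|f_i|\le M,\qquad |f_i(h,z)-f_i(h,z')|\le \ell\sum_{j\ge0}\rho^j|z_j-z'_j| .\tag{1}$$

Linear systems $s_t=Ps_{t-1}+Qu_t+\xi_t$ with $(P,Q)$ stabilizable fit this pattern. Write $u_t=Ws_{t-1}+x_t$ with $P+QW$ stable and $x_t\in X$. Then any finite convex functions of $(s_t,u_t)$ satisfy (1).

A *rule* is a Borel function $x:H\to X$, used at every stage. It has *memory* $k$ if it depends only on the last $k$ observations. We put

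$$[x](h)=(x(h),x(Th),x(T^2h),\ldots),\qquad F_ix(h)=f_i(h,[x](h)),\qquad \Phi(x)=\int F_0x\,d\sigma .$$

The basic problem is

(P) minimize $\Phi(x)$ over all rules with $F_ix(h)\le0$ for every $h\in H$ and $i=1,\ldots,m$.

Such rules are called *feasible*. Restricting (P) to continuous rules gives a problem $(P_{\mathcal C})$. Restricting it to rules of memory $k$ gives a problem whose infimum we call $\lambda_k$. Requiring the constraints only $\sigma$-almost everywhere gives $(P_{\mathcal L})$. Throughout, (P) is assumed *strictly feasible*: there are a rule $\hat x$, not necessarily continuous, and an $\varepsilon>0$ with

$$F_i\hat x\le-\varepsilon\ \text{ on } H,\qquad i=1,\ldots,m.\tag{2}$$

Relatively complete recourse is not assumed. A decision which meets all the constraints so far may leave no way of meeting later ones.

For an $m$-tuple $y$ of finite nonnegative Borel measures on $H$, let $|y|=y_1+\cdots+y_m$ and

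$$L(x,y)=\Phi(x)+\sum_{i=1}^m\int F_ix\,dy_i .$$

The dual problem is

(D) maximize $g(y)=\inf\{L(x,y): x \text{ a rule}\}$ over all such $y$.

For a fixed number $N$ of stages, Rockafellar [1] and Rockafellar and Wets [2] obtained measures as multipliers by comparing the same three versions of the primal problem, under a "laminary" condition on the distribution. Summable multipliers for finitely many stages are known under recourse hypotheses [3], [4]. In the stationary case, Radner [5] and Evstigneev [6] found summable prices for growth models with almost sure constraints; see [7] for that theory and its turnpike theorems. They use the special structure of those models to discard singular multipliers, which cannot be done here.

Under the assumptions above, we prove the following.

- For every stationary distribution, $\min(P)=\max(D)$, and continuous rules of finite memory come arbitrarily close to the optimum (Theorem 1).
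- Viewed from $k$ stages earlier, every optimal multiplier has a bounded density, apart from a remainder exponentially small in $k$ (Theorem 2). The constants involve only those in (1) and (2) and the diameter of $X$.
- The long-run value of the $N$-stage problems is that of (P) (Theorem 3). It can differ from that of $(P_{\mathcal L})$. When $\Xi=A^{\mathbb Z}$, we determine exactly the distributions for which the two always agree (Theorem 4).
- For Markov observations, with $\Xi=A^{\mathbb Z}$ and summable dependence of the data on old observations, memory $k$ loses $O(1/k)$. This order cannot be improved, even for a scalar linear program with independent observations (Theorem 5).
- The distribution need not be known. A single policy, feasible on all of $\Xi$, has optimal long-run cost almost surely under every ergodic distribution, and also in the worst case (Theorem 6).

The last result extends a theorem of Algoet [8], in which successive decisions do not interact. Costs with memory are treated in [9], and hard affine constraints in [10], but performance there is measured against a prescribed class of strategies, such as linear controllers. Here it is measured against all feasible policies.

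We begin with duality. One device will be used twice. Given a Borel set $B\subset H$ with $\sigma(B)=1$, the *age* of $h$ is the least $k\ge0$ such that $T^jh\in B$ for all $j\ge k$; it is $\infty$ if there is no such $k$. The age is Borel and is almost surely $0$. If $h$ has age $k$, then $Th$ has age $\max(k-1,0)$.

**THEOREM 1.** *For every stationary distribution $\sigma$,*

$$\min(P)=\inf(P_{\mathcal C})=\lim_{k\to\infty}\lambda_k=\max(D).$$

*The common value, denoted by $\lambda$ or $\lambda(\sigma)$, is approached by feasible continuous rules of finite memory. Every solution of* (D) *satisfies $|y|(H)\le2M/\varepsilon$.*

*Proof.* Let $\alpha=\min\{\inf(P_{\mathcal C}),M+1\}$. Consider the pairs $(r,u)\in R\times C(H)^m$ for which some continuous rule has $\Phi(x)<r$ and $F_ix<u_i$ on $H$ for $i=1,\ldots,m$. They form a nonempty open convex set. It is stable under addition of nonnegative elements, and it omits $(\alpha,0)$. Separation gives a number $y_0\ge0$ and measures $y_i\ge0$, not all zero, such that

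$$y_0\Phi(x)+\sum_{i=1}^m\int F_ix\,dy_i\ \ge\ y_0\alpha\tag{3}$$

for all continuous rules.

This inequality extends to every rule $x$. Indeed, let $\mu=\sum_{j\ge0}2^{-j}(\sigma+|y|)\circ T^{-j}$. Approximating in $L^1(\mu)$ and projecting on $X$, we find continuous rules $x^r\to x$ $\mu$-almost everywhere. Then $[x^r]\to[x]$ almost everywhere for $\sigma+|y|$, and bounded convergence applies.

Taking $x=\hat x$ in (3) shows that $y_0>0$, so we may suppose $y_0=1$. Weak duality gives

$$\alpha\le g(y)\le\sup(D)\le\inf(P)\le\min\{\inf(P_{\mathcal C}),M\}.$$

Hence $\alpha=\inf(P_{\mathcal C})=\inf(P)=\max(D)$. For any solution of (D) we have $-M\le L(\hat x,y)\le M-\varepsilon|y|(H)$, which is the bound on the mass.

Applying what has been proved to the constraints $f_i+\varepsilon/2\le0$, we obtain a continuous rule satisfying them. Mixing a small amount of it into any feasible continuous rule creates a positive margin. By the Stone–Weierstrass theorem and projection on $X$, every continuous rule is a uniform limit of continuous rules of finite memory. So the feasible ones of finite memory are uniformly dense among the feasible continuous rules, and $\lambda_k\to\lambda$.

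It remains to show that (P) has a solution. Take a minimizing sequence $x^r$ of feasible continuous rules. By weak compactness in $L^2(\sigma)$ and Mazur's lemma, we may assume that it converges on a Borel set $B$ with $\sigma(B)=1$.

To each $h$ of finite age we attach a subsequence of indices, depending on $h$ in a Borel way, along which $x^r(h)$ converges. At age $0$ we take the whole sequence. At positive age we extract a subsequence of the one attached to $Th$. This is done one coordinate at a time, taking as $l$-th index the first later index at which the coordinate is within $1/l$ of its lower limit, as in [11].

Let $\bar x(h)$ be the limit so obtained, and put $\bar x=\hat x$ at infinite age. If $h$ has finite age, then $[x^r](h)\to[\bar x](h)$ along its subsequence. If $h$ has infinite age, then $[\bar x](h)=[\hat x](h)$. Thus $\bar x$ is feasible, and $\Phi(\bar x)=\lambda$ by bounded convergence. ∎

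It follows in the usual way that a feasible rule $\bar x$ is optimal if and only if it minimizes $L(\cdot,y)$ for some $y$ whose components $y_i$ are carried by the sets $\{F_i\bar x=0\}$. From now on, $\bar x$ denotes a solution of (P).

A multiplier may charge histories of probability zero, and such a history could have been exceptional for arbitrarily long. The next theorem shows that histories which have been exceptional for a long time receive very little mass. Fix $c>0$ so small that

$$\ell d\sum_{j\ge0}\rho^j(e^{cj}-1)\le\varepsilon/2,\qquad\text{and put}\quad C=1+4M/\varepsilon .\tag{4}$$

**THEOREM 2.** *Every solution $y$ of* (D) *satisfies*

$$|y|(T^{-k}B)\le C\left[\coth(c/2)\,\sigma(B)+e^{-ck}\right]\tag{5}$$

*for all Borel sets $B\subset H$ and all $k\ge0$.*

*Proof.* We use slowly varying weights, an idea familiar from Agmon's decay estimates for elliptic equations. Let $w:H\to(0,1]$ be Borel, with

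$$e^{-c}\le w(Th)/w(h)\le e^c\quad\text{for all } h.\tag{6}$$

Consider the rule $x=(1-w)\bar x+w\hat x$. In place $j$, the record $[x](h)$ differs from $(1-w(h))[\bar x](h)+w(h)[\hat x](h)$ by at most $d\,w(h)(e^{cj}-1)$. By convexity, (1) and (4),

$$F_ix\le(1-w)F_i\bar x+wF_i\hat x+w\varepsilon/2,\qquad i=0,\ldots,m.$$

Therefore

$$\lambda\le L(x,y)\le\lambda+(2M+\varepsilon/2)\int w\,d\sigma-(\varepsilon/2)\int w\,d|y| ,$$

which says that

$$\int w\,d|y|\le C\int w\,d\sigma .\tag{7}$$

Now choose

$$w(h)=\max\Big\{e^{-ck},\ \sup_{j\ge0}e^{-c|j-k|}1_B(T^jh)\Big\}.$$

The term with $j=0$ is at most $e^{-ck}$ and can be dropped. The remaining terms match those of $w(Th)$ up to factors $e^{\pm c}$, so (6) holds. We have $w=1$ on $T^{-k}B$. By invariance of $\sigma$,

$$\int w\,d\sigma\le e^{-ck}+\sigma(B)\sum_{j\in\mathbb Z}e^{-c|j|}=e^{-ck}+\coth(c/2)\,\sigma(B).$$

Thus (7) implies (5). ∎

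**COROLLARY.** (a) *Suppose a rule $x$ satisfies the constraints on $T^{-k}B$ for some Borel set with $\sigma(B)=1$, that is, after almost every history followed by any $k$ possible observations. Then $\Phi(x)\ge\lambda-MCe^{-ck}$.*

(b) *Suppose $A$ is finite and that, for almost every $h$, each $a$ with $ha\in H$ has positive conditional probability of following $h$. Then every solution of* (D) *is absolutely continuous with respect to $\sigma$, and $\min(P_{\mathcal L})=\lambda$. If these conditional probabilities are at least $\beta\in(0,1)$, the densities belong to $L^q(\sigma)$ for $1\le q<1+c/\log(1/\beta)$.*

*Proof.* For (a), we have $\lambda\le L(x,y)\le\Phi(x)+M|y|(T^{-k}(H\setminus B))$, and (5) applies.

For (b), note that $T$ maps Borel sets to Borel sets, since it is injective on each of the finitely many compact sets determined by the last entry. The conditional probability that $\xi^1\in B$, given $\xi^0=h$, is positive for almost every $h\in TB$. Hence $\sigma(B)=0$ implies $\sigma(T^kB)=0$ for all $k$. Since $B\subset T^{-k}(T^kB)$, (5) gives $|y|(B)=0$. Consequently $\lambda\le L(x,y)\le\Phi(x)$ for every $x$ admissible in $(P_{\mathcal L})$.

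Under the stronger hypothesis, $\sigma(T^kB)\le\beta^{-k}\sigma(B)$. For $\sigma(B)>0$, take $k$ to be the integer part of $\log(1/\sigma(B))/(c+\log(1/\beta))$. Then (5) yields

$$|y|(B)\le C_1\sigma(B)^\gamma,\qquad \gamma=\frac{c}{c+\log(1/\beta)},$$

with $C_1$ independent of $B$. The set on which $d|y|/d\sigma>s$ therefore has probability at most $(C_1/s)^{1/(1-\gamma)}$. Since $1/(1-\gamma)=1+c/\log(1/\beta)$, the assertion follows. ∎

We next compare rules with strategies that vary in time. An *$N$-stage policy* consists of Borel functions $x_1,\ldots,x_N:H\to X$ and $z:H\to Z$. The decision at time $t$ is $x_t(\xi^t)$, and $z(\xi^0)$ is the initial record. Because $z$ is left free, our lower bounds apply to every initial condition. The cost and constraint values at time $t$ are

$$G_i^t(h)=f_i\big(h,(x_t(h),x_{t-1}(Th),\ldots,x_1(T^{t-1}h),z(T^th))\big).$$

The policy is *feasible* if $G_i^t\le0$ on $H$ for all $t$ and $i\ge1$. Its expected cost is $J=\sum_t\int G_0^t\,d\sigma$. Let $v_N$ be the infimum of $J$ over feasible $N$-stage policies. Policies with infinitely many stages are defined in the same way.

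Time averaging is a standard tool of turnpike theory [7]. Here it takes the following form, with $K=\ell d/(1-\rho)^2$.

**LEMMA.** *For any $N$-stage policy, the rule $\tilde x=(x_1+\cdots+x_N)/N$ satisfies*

$$F_i\tilde x\le\frac1N\sum_{t=1}^NG_i^t+\frac KN\quad\text{on } H,\qquad i=0,\ldots,m.$$

*Proof.* Extend $x_t$ to all integers $t$ with period $N$. Then $[\tilde x](h)$ is the mean, over $t=1,\ldots,N$, of the records $(x_{t-j}(T^jh))_{j\ge0}$. The $t$-th record agrees in the places $j<t$ with the one defining $G_i^t(h)$. Its $f_i$-value therefore exceeds $G_i^t(h)$ by at most $\ell d\rho^t/(1-\rho)$. These errors sum to at most $K$, and convexity finishes the proof. ∎

In particular, (2) holds as soon as one $N$-stage policy has margin $\varepsilon+K/N$. Also, substituting $\tilde x$ in $\lambda\le L(\cdot,y)$, where $y$ solves (D), shows that every $N$-stage policy, feasible or not, satisfies

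$$N\lambda\le J+\sum_{t=1}^N\sum_{i=1}^m\int G_i^t\,dy_i+C_0,\qquad C_0=K(1+2M/\varepsilon).\tag{8}$$

When $\Xi=A^{\mathbb Z}$, one can also freeze the past by fixing $h^\circ\in H$ and replacing $\xi^t$ everywhere by $h^\circ\xi_1\cdots\xi_t$. This gives a problem with finitely many observations, as in [1]. Let $v_N^\circ$ be its infimum. We write $\omega(t)$ for the largest value of $|f_i(h,z)-f_i(h',z)|$ when $h$ and $h'$ have the same last $t$ entries. By uniform continuity, $\omega(t)\to0$.

**THEOREM 3.** (a) *For all $N$, one has $N\lambda-C_0\le v_N\le N\lambda$. If $\Xi=A^{\mathbb Z}$, then also $v_N^\circ/N\to\lambda$.*

(b) *If $\sigma$ is ergodic, every feasible policy with infinitely many stages satisfies*

$$\liminf_{N\to\infty}\frac1N\sum_{t=1}^NG_0^t(\xi^t)\ge\lambda\quad\text{almost surely.}$$

(c) *If $f_0(h,z)-\kappa|z_0|^2$ is convex in $z$ for some $\kappa>0$, every feasible $N$-stage policy satisfies*

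$$\sum_{t=1}^N\int|x_t-\bar x|^2d\sigma\le\frac2\kappa\,(J-N\lambda+2C_0).$$

*Proof.* (a) The lower bound follows from (8). For the upper bound, use $\bar x$ at every stage, with $z=[\bar x]$.

A feasible policy for the frozen problem can be regarded as an ordinary policy. Then $G_i^t\le\omega(t)$ for $i\ge1$, and the cost at time $t$ changes by at most $\omega(t)$. So (8) gives $\liminf v_N^\circ/N\ge\lambda$. Conversely, a feasible continuous rule $x$ can be used in the frozen problem. Its expected cost at time $t$ tends to $\Phi(x)$, because $F_0x$ is uniformly continuous. Hence $\limsup v_N^\circ/N\le\inf(P_{\mathcal C})=\lambda$.

(b) Fix $N$. Two feasible $N$-stage policies can be pasted according to whether $\xi^0$ lies in a given Borel set. The family of their conditional expected costs, given $\xi^0$, is therefore closed under taking minima. Its essential infimum $V(\xi^0)$ thus satisfies $\int V d\sigma=v_N$.

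For the policy in (b), let $S_s=\sum_{t=s+1}^{s+N}G_0^t(\xi^t)$. These $N$ stages, with the record at time $s$, form a feasible $N$-stage policy. By stationarity, $E[S_s\mid\xi^s]\ge V(\xi^s)$. Along each residue class of $s$ modulo $N$, the variables $S_s-E[S_s\mid\xi^s]$ are bounded martingale differences, so their averages tend to zero almost surely. The ergodic theorem now gives

$$\liminf_{r\to\infty}\frac1r\sum_{s=0}^{r-1}S_s\ge v_N .$$

The left side is $N$ times the lower limit in (b). Divide by $N$ and let $N\to\infty$.

(c) The midpoint of the given policy and the policy generated by $\bar x$ is feasible. Its expected cost is at least $N\lambda-C_0$, and at most $\frac12(J+N\lambda)-\frac\kappa4\sum_t\int|x_t-\bar x|^2d\sigma$. ∎

We turn to the almost sure problem. The condition which takes the place of laminarity concerns the entire past.

**THEOREM 4.** *Suppose $\Xi=A^{\mathbb Z}$. The following properties of $\sigma$ are equivalent.*

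(i) *The conditional distribution of $\xi_1$ given $\xi^0$ almost surely has support $A$.*

(ii) *For all data satisfying our assumptions, every rule admissible in $(P_{\mathcal L})$ agrees almost everywhere with a feasible rule.*

(iii) *For all such data, $\inf(P_{\mathcal L})=\min(P)$.*

*Proof.* Assume (i). Write $uz$ for the record obtained from $z$ by adding a latest decision $u$. Let $\Gamma_0=H\times Z$. Let $\Gamma_{k+1}$ consist of the pairs $(h,z)$ such that, for every $a\in A$, some $u\in X$ satisfies

$$f_i(ha,uz)\le0\quad(i=1,\ldots,m),\qquad (ha,uz)\in\Gamma_k .\tag{9}$$

These sets are compact and decreasing. If $(h,z)$ belongs to their intersection $\Gamma$, compactness shows that for every $a$ there is a solution of (9) with $\Gamma$ in place of $\Gamma_k$. The lexicographically least solution $u(ha,z)$ is a Borel function.

Let $x$ be admissible in $(P_{\mathcal L})$. We claim that $(h,[x](h))\in\Gamma_k$ almost everywhere, for each $k$. Suppose this holds for $k$. Then for almost every $h$, with $z=[x](h)$, the choice $u=x(ha)$ solves (9) for conditionally almost every $a$. The set of $a$ for which (9) is solvable is closed, so by (i) it is all of $A$. This proves the claim for $k+1$.

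Define ages from the set $B$ on which $x$ satisfies the constraints and $(h,[x](h))\in\Gamma$. Put $x'=x$ at age $0$ and $x'=\hat x$ at infinite age. At positive finite ages, define recursively $x'(h)=u(h,[x'](Th))$. By induction, $(h,[x'](h))\in\Gamma$ and the constraints hold at every finite age. They hold at infinite age by (2). This proves (ii), which clearly implies (iii).

Suppose (i) fails. Since $A$ has a countable base, some nonempty open set $O\subset A$ has conditional probability zero on a Borel set $B$ with $\sigma(B)>0$. Choose a continuous $\chi:A\to[0,1]$ which vanishes outside $O$ and attains the value $1$. Take

$$X=[0,1],\qquad f_0(h,z)=-z_0,\qquad f_1(ha,z)=\chi(a)z_1-\tfrac12 .\tag{10}$$

The rule $0$ is strictly feasible. Feasibility means $x\le\frac12$ everywhere, so $\lambda=-\frac12$. But the rule equal to $1$ on $B$ and $\frac12$ elsewhere is admissible in $(P_{\mathcal L})$. Thus (iii) fails. ∎

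Condition (i) can fail although all the finite-dimensional distributions are laminary. Let $A=\{0,1\}$, and let $\sigma$ be a mixture, with positive weights, of the uniform distributions on all periodic orbits. Use the data (10) with $\chi(a)=a$.

Every finite word has positive probability, so almost sure and everywhere constraints coincide in each frozen $N$-stage problem. The value per stage of these problems tends to $-\frac12$. The infinite past, however, determines the future, and so

$$\min(P_{\mathcal L})=-1+\tfrac12\operatorname{Prob}(\xi_1=1)<-\tfrac12 .$$

The optimality conditions at $\bar x\equiv\frac12$ force $y$ to be carried by histories ending in $1$ and to satisfy $y\circ T^{-1}=\sigma$. The unique multiplier is therefore the distribution of $\xi^0$ followed by a $1$. It has a singular part of mass $\operatorname{Prob}(\xi_1=0)>0$.

We now ask how much memory is needed. The upper bound below uses neither strong convexity nor any mixing property of the observations.

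**THEOREM 5.** (a) *Suppose $\Xi=A^{\mathbb Z}$, the observations form a stationary Markov chain, and $K'=K+\sum_{t\ge1}\omega(t)<\infty$. Then*

$$\lambda_{N+1}-\lambda\le\frac{K'(1+2M/\varepsilon)}N\qquad\text{for all } N\ge K'/\varepsilon .$$

(b) *Let $A=[\frac12,1]$, $\Xi=A^{\mathbb Z}$ and $X=[0,1]$. Consider the strictly feasible linear program with stage cost $x_t$ and constraints*

$$x_t\ge|x_{t-1}-\xi_t| ,\tag{11}$$

*where $x_t$ is the decision at time $t$. For any positive numbers $\theta_k\to0$, there are independent, identically distributed observations for which $\limsup_k k(\lambda_k-\lambda)/\theta_k=\infty$.*

*Proof.* (a) Put $\delta=K'/(\varepsilon N)$ and $x=(1-\delta)\bar x+\delta\hat x$. Then $F_ix\le-K'/N$ for $i\ge1$, and $\Phi(x)\le\lambda+2M\delta$. Let $\sigma_a$ be a regular conditional distribution of $\xi^0$ given $\xi_0=a$. For a history $h$ ending in $a_0,a_1,\ldots,a_t$, set

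$$x_t(h)=\int x(h'a_1\cdots a_t)\,\sigma_{a_0}(dh').$$

For $h$ ending in $a_0$, set $z(h)=\int[x](h')\,\sigma_{a_0}(dh')$. The record of this policy at time $t$ is the corresponding average of the records $[x](h'a_1\cdots a_t)$. By Jensen's inequality,

$$G_i^t(h)\le\int F_ix(h'a_1\cdots a_t)\,\sigma_{a_0}(dh')+\omega(t).$$

Thus $G_i^t\le-K'/N+\omega(t)$ for $i\ge1$. The Markov property gives $\int G_0^t\,d\sigma\le\Phi(x)+\omega(t)$. By the Lemma, the average of $x_1,\ldots,x_N$ is a feasible rule with cost at most $\lambda+2M\delta+K'/N$. It has memory $N+1$.

(b) The example is suggested by the random folding maps $x\mapsto|x-\xi|$, studied in [12]. The constant rule $1$ has margin $\frac12$ in (11).

We first find $\lambda$ for independent observations. For a feasible rule $x$, write $x_t=x(\xi^t)$ and

$$r_t=x_t^2-(x_{t-1}-\xi_t)^2\ge0 .$$

By stationarity, $Er_0=2E\xi_0\,\Phi(x)-E\xi_0^2$, so $\lambda\ge E\xi_0^2/(2E\xi_0)$. For the policy which starts from $0$ and has equality in (11), the squares telescope and give $J\le NE\xi_0^2/(2E\xi_0)+1$. Theorem 3(a) shows that $\lambda=E\xi_0^2/(2E\xi_0)$. Hence

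$$Er_0\le2(\Phi(x)-\lambda).\tag{12}$$

Choose positive integers $k_j$, $j\ge1$, with $k_{j+1}\ge2k_j$ and $\theta_{k_j}\le32^{-j}$. Give probability $1/(16k_j)$ to each of the points

$$a_j=\tfrac12+\tfrac12\,4^{-j},\qquad a_j'=\tfrac12+\tfrac14\,4^{-j},$$

and give the remaining probability, which is at least $\frac34$, to the point $1$.

Fix $j$, put $k=k_j$, and let $x$ be any feasible rule of memory $k$. Call an observation *ordinary* if it is a multiple of $4^{-j}$. An observation fails to be ordinary with probability at most $1/(4k)$. So the event $U$ that $\xi_t$ is ordinary for all $0<|t|\le k$ has probability at least $\frac12$.

Let $\phi(u)=\cos(2\pi4^ju)$ and $b=2\pi^216^j$. Then $|\phi(u)-\phi(v)|\le b|u^2-v^2|$, and $\phi$ is unchanged by translation through an ordinary observation. Consequently

$$|\phi(x_k)-\phi(x_{-1}-\xi_0)|\le b\sum_{t=0}^kr_t\quad\text{on } U.$$

Because the rule has memory $k$, the triple $(1_U,x_{-1},x_k)$ is independent of $\xi_0$. Writing $\Delta(a)=E[1_U|\phi(x_k)-\phi(x_{-1}-a)|]$, we obtain

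$$\operatorname{Prob}(\xi_0=a)\,\Delta(a)\le b\sum_{t=0}^kE\big[r_t1_U1_{\{\xi_0=a\}}\big].\tag{13}$$

For $a=1$, this gives $\Delta(1)\le4kb\,Er_0$.

For $a=a_j$ or $a_j'$, shift the $t$-th term of (13) back by $t$ stages. The resulting events are disjoint, since on the $t$-th one the latest non-ordinary observation up to time $0$ occurs at time $-t$. The sum is therefore at most $Er_0$, and $\Delta(a)\le16kb\,Er_0$.

For $a=1,a_j,a_j'$, the numbers $\phi(x_{-1}-a)$ have the form $\cos\psi$, $-\cos\psi$, $\sin\psi$. Two of them differ by $|\cos\psi|+|\sin\psi|\ge1$. It follows that

$$\tfrac12\le\Delta(1)+\Delta(a_j)+\Delta(a_j')\le36kb\,Er_0 .$$

Together with (12), this gives $k_j(\lambda_{k_j}-\lambda)\ge16^{-j}/3000$, which proves (b). ∎

We come to the last result. The set of feasible continuous rules does not depend on $\sigma$, it is separable, and by Theorems 1 and 3 it suffices for every $\sigma$. One may therefore learn a good rule while operating the system. The margin in (2) absorbs the changes of rule, provided they are made slowly. Slow variation inside tightened constraints is used in [10], and we combine it with exponential weighting [13].

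**THEOREM 6.** *There is a feasible policy with infinitely many stages, starting from the record $[\hat x]$ and not depending on $\sigma$, with the following properties.*

(a) *For every ergodic $\sigma$,*

$$\lim_{N\to\infty}\frac1N\sum_{t=1}^NG_0^t(\xi^t)=\lambda(\sigma)\quad\text{almost surely.}$$

*For every stationary $\sigma$, the expected cost per stage tends to $\lambda(\sigma)$.*

(b) *With the maximum taken over all stationary distributions on $H$,*

$$\lim_{N\to\infty}\ \sup_{\xi\in\Xi}\frac1N\sum_{t=1}^NG_0^t(\xi^t)=\max_\sigma\lambda(\sigma).$$

*No feasible policy has a smaller lower limit in any of these senses.*

*Proof.* Let $x^1,x^2,\ldots$ be uniformly dense among the feasible continuous rules. By Theorem 1,

$$\lambda(\sigma)=\inf_r\int F_0x^r\,d\sigma\quad\text{for every stationary }\sigma.\tag{14}$$

So $\lambda$ is upper semicontinuous on the weakly compact set of stationary distributions, and it attains a maximum $\lambda^*$.

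Let $\eta_t=(t+t_0)^{-1/2}$ and $\delta_t=\eta_t/\eta_1$, where $t_0\ge0$ will be chosen below. Along a sequence $\xi$, put

$$S_t(r)=\sum_{s=1}^tF_0x^r(\xi^s),\qquad p_t(r)=\frac{2^{-r}e^{-\eta_tS_{t-1}(r)}}{\sum_{q\ge1}2^{-q}e^{-\eta_tS_{t-1}(q)}} .$$

The decision at time $t\ge1$ is

$$\delta_t\hat x(\xi^t)+(1-\delta_t)\sum_rp_t(r)\,x^r(\xi^t).$$

Let $P_t$ be the probability vector which this formula assigns to the rules $\hat x,x^1,x^2,\ldots$. For $t\le0$ put $P_t=P_1$, which is concentrated on $\hat x$.

We first check feasibility. From time $t$ to time $t+1$, each exponent in $p_t$ changes by at most

$$M\eta_{t+1}+M(t-1)(\eta_t-\eta_{t+1})\le2M\eta_t .$$

Also $\delta_t-\delta_{t+1}\le\eta_t$. Hence $\|P_{t+1}-P_t\|_1\le b_1\eta_t$, where $b_1$ depends only on $M$. Since $\eta_s\le(j+1)\eta_t$ for $\max(1,t-j)\le s\le t$, we get

$$\|P_t-P_{t-j}\|_1\le b_1j(j+1)\eta_t .$$

Compare the actual record at time $t$ with the $P_t$-mixture of the records of the individual rules. By (1) and convexity,

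$$G_i^t\le\delta_tF_i\hat x+(1-\delta_t)\sum_rp_t(r)F_ix^r+b_2\eta_t,\qquad i=0,\ldots,m,\tag{15}$$

where $b_2=b_1\ell d\sum_j j(j+1)\rho^j$ does not depend on $t_0$. Choose $t_0$ so that $b_2\eta_1\le\varepsilon$. Then $G_i^t\le-\varepsilon\delta_t+b_2\eta_t\le0$ for $i\ge1$, as required.

To estimate the cost, let

$$\Psi_t(\eta)=-\eta^{-1}\log\sum_r2^{-r}e^{-\eta S_t(r)} .$$

This is nonincreasing in $\eta$ by Jensen's inequality, and $\Psi_0=0$. Hoeffding's lemma states that $\log Ee^{-\eta Y}\le-\eta EY+\eta^2M^2/2$ whenever $|Y|\le M$. It gives

$$\sum_rp_t(r)F_0x^r(\xi^t)\le\Psi_t(\eta_t)-\Psi_{t-1}(\eta_t)+\eta_tM^2/2 .$$

Because $\eta_t$ decreases, the differences on the right, for $t\le N$, sum to at most $\Psi_N(\eta_N)$. For each $r$, this is at most $S_N(r)+r\log2/\eta_N$. Using (15) with $i=0$, we conclude that

$$\sum_{t=1}^NG_0^t(\xi^t)\le\sum_{t=1}^NF_0x^r(\xi^t)+b_3\,r\sqrt N\tag{16}$$

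for all $N$, $r$ and $\xi\in\Xi$, with a constant $b_3$.

For ergodic $\sigma$, (16), (14) and the ergodic theorem show that the upper limit of the average cost is almost surely at most $\lambda(\sigma)$. Theorem 3(b) gives the reverse bound for every feasible policy. The assertion about expected cost follows in the same way from (16), (14) and Theorem 3(a).

For (b), choose for each $N$ a sequence $\xi$ attaining the supremum to within $1/N$. Form the empirical distribution of its histories $\xi^1,\ldots,\xi^N$. Pass to a subsequence along which the suprema tend to their upper limit and these distributions converge weakly. The limiting distribution $\sigma$ is $T$-invariant. By (16), the upper limit is at most $\int F_0x^r d\sigma$ for every $r$, and so at most $\lambda(\sigma)\le\lambda^*$.

Finally, Theorem 3(a), applied to a maximizing distribution, shows that every feasible policy has worst-case cost at least $N\lambda^*-C_0$ over $N$ stages. ∎

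Some limits of these results should be stated. The observation and decision sets are compact. Strict feasibility excludes equality constraints, except those which can be eliminated, as the linear dynamics were above. The policy of Theorem 6 uses the functions $f_i$, the set $\Xi$ and the observed history. We make no claim that it can be computed efficiently, nor about the speed of convergence in part (a).
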